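# The Cost of Dummy Records in Layered Histograms under Additive Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many dummy records the layered histogram protocol of Anderson et al. needs in their model of a malicious server, which may add offsets to secret-shared records. Take λ attributes with L ≥ 3 values each, a fixed pruning threshold, ε ≤ 1 and δ ≤ ε²/500. If dummies are marked for removal after one layer, as in the original protocol, then (ε, δ)-differential privacy costs Θ(2^λ log(1/δ)/ε²) dummies per bucket. If dummies are unrestricted, it costs Θ(λ log(1/δ)/ε²). We find both leading constants as λ → ∞. The lower bounds cover all correlated and adaptive padding rules that, with honest servers, meet their budget and never abort, whatever keys the clients send. The first bound refutes the claim that the protocol keeps its semi-honest privacy guarantee against a malicious server.

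## 1 Introduction

An advertiser who measures a campaign needs counts over many browsers, but has no need for the report of any single one. Anderson, Chase, Durak, Ghosh, Laine and Weng [1] compute such counts with three servers. Two servers append dummy records to the secret-shared reports. The list is then obliviously shuffled, and one attribute of every record is opened. To handle further attributes, the procedure is repeated inside each sufficiently large bucket. This is called *layered Bucketization*.

Every dummy has to be shuffled, so the number of dummies per bucket determines the overhead. With λ layers, the protocol uses O(λ log(λ/δ)/ε) of them.

The shares are not authenticated, and a malicious server can add an offset of its choice to any record. Anderson et al. model this by a leakage game. They then state that the offsets leave their differential privacy (DP) analysis intact [1, Appendix A.6].

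We show that the offsets make the cost exponential in the number of layers, for any choice of noise distribution. We also find the cheapest padding that withstands them.

### 1.1 Related Work

We compare with the November 2021 version of [1]. A later version appeared as Precio [2], and we make no claim about its text or implementation. Additive attacks were studied in general by Genkin et al. [10], and for private heavy hitters by Boneh et al. [5]. Altering records in order to recognize them after a mix is an old idea [13].

Non-negative and bounded noise are studied by Case et al. [6] and by Dagan and Kur [7]. There the adversary cannot modify the noise.

Uniformly random dummies come from the shuffle model. They underlie the privacy blanket of Balle et al. [3], and Wang et al. [15] use them in a secret-shared shuffle. Luo, Wang and Yi [12, Theorem 3.1] show that 32 ln(2/δ)/ε² of them per bucket suffice for one histogram. This is essentially our upper bound for λ = 1. We know of no earlier lower bound on padding under additive attacks, and no tight analysis of such attacks over several layers.

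Several of our tools are borrowed. Identity (1) below appears in [12]. Revealing all records except the target and the uniform ones follows [3]. Exchanging a real record for a dummy, conditioned on a count, is implicit in [1] and explicit in Feldman et al. [9]. We obtain the factor log(1/δ) from group privacy, as in [14]. Gaussian limits of composition are developed in [8].

### 1.2 Overview

#### 1.2.1 Two attacks

A dummy of [1] carries a reserved value ⊥ in all later attributes, so the next layer discards it. We call such dummies *expiring*.

A malicious server knows where the fresh dummies are in the list, and it can use this in two ways.

- It can *scramble* them with uniform offsets. Any carefully shaped noise then becomes binomial, with variance no larger than its mean. This turns 1/ε into 1/ε².
- It can overwrite ⊥, so that the next layer *splits* the dummies into a live bucket of their own. The protocol goes on to measure its own noise, then the noise of that measurement, and so on. This turns λ into 2^λ − 1.

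#### 1.2.2 Security guarantees

Within the game of Section 2.3, we show that nothing worse can happen. With a fixed number of uniform expiring dummies per call, the view can be simulated from 2^λ − 1 independent one-layer histograms. If the dummies are instead uniform in *all* unopened attributes, offsets give no advantage over watching an honest execution without pruning.

#### 1.2.3 Complexity

Table 1 compares the costs. Its last row shows that no padding rule in our model attains the 1/ε dependence of [1], even with one layer.

| Dummies | Server | Dummies per bucket | Reference |
|---|---|---|---|
| Expiring | semi-honest | O(λ log(λ/δ)/ε) | [1] |
| Expiring | malicious | Θ(2^λ log(1/δ)/ε²) | Theorem 1 |
| Unrestricted | malicious | Θ(λ log(1/δ)/ε²) | Theorem 1 |

Table 1: Padding costs for L ≥ 3, ε ≤ 1 and δ ≤ ε²/500. The last two rows are optima over the rules of Section 2.3.

## 2 Preliminaries

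### 2.1 Notation

Attributes lie in an abelian group $H$ of order $L\ge3$ with a reserved element ⊥. A key is an element of $H^\lambda$, and it is *valid* if none of its attributes is ⊥. A dataset is a list of $C$ keys.

A bucket is named by the string of opened values that leads to it. The protocol can be called on the buckets in $V=(H\setminus\{\perp\})^{<\lambda}$. The call on $v$ belongs to layer $|v|+1$.

We fix distinct $a,b\in H\setminus\{\perp\}$ and put
$$x=(a,a,\dots,a),\qquad x'=(b,a,\dots,a),\qquad V_{ab}=\{a,b\}^{<\lambda}.$$
Thus $|V_{ab}|=2^\lambda-1$. For a given $k$, the dataset $D_c$ consists of $c$ copies of $x$ followed by $k-c$ copies of $x'$.

We write $\mathrm{Mult}(T)$ for the histogram of $T$ independent uniform elements of $H$, and $e_j$ for the histogram of the single element $j$. The multinomial formula gives
$$\Pr[\mathrm{Mult}(T-1)+e_j=S]=\frac{L\,S(j)}{T}\,\Pr[\mathrm{Mult}(T)=S].\tag{1}$$

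#### 2.1.1 Example

Our running example has three 2-bit attributes, with $a=00$, $b=01$ and $\perp=11$. There is one report. It is $x=00\,00\,00$ if $c=1$, and $x'=01\,00\,00$ if $c=0$.

### 2.2 Differential Privacy

The servers know $C$, so two datasets are neighbors if they have the same length and differ in one position. A mechanism is $(\epsilon,\delta)$-DP if $\Pr_D[E]\le e^\epsilon\Pr_{D'}[E]+\delta$ for all events $E$ and all neighbors $D,D'$. For datasets that differ in $k$ positions, iterating gives
$$\Pr\nolimits_D[E]\le e^{k\epsilon}\big(\Pr\nolimits_{D'}[E]+\delta/\epsilon\big).\tag{2}$$

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put $g(0)=0$ and
$$g(\mu)=\Phi(\mu/2-\epsilon/\mu)-e^\epsilon\,\Phi(-\mu/2-\epsilon/\mu).$$
Define $\sigma=\sigma(\epsilon,\delta)$ by $g(1/\sigma)=\delta$. This is the least standard deviation of Gaussian noise that makes a single count $(\epsilon,\delta)$-DP [4].

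### 2.3 The Layered Game

We run the leakage game of [1, Appendix A.5] once per call, opening only the current attribute. Calls follow a fixed order in which parents precede children. The pruning threshold $t\ge0$ is arbitrary, but does not depend on $C$. The root holds the dataset.

> **Call on a bucket $v$ in layer $i$, holding the list $X_v$**
>
> 1. The honest server chooses a list $Y_v$ of dummies and announces $n_v=|Y_v|$.
> 2. The adversary adds an offset of its choice to each position of $X_v\|Y_v$, and appends a list $W_v$ of its own records.
> 3. The whole list is permuted uniformly and secretly. The records whose attribute $i$ equals $j$ form the list $X_{vj}$. All counts $|X_{vj}|$ are opened.
> 4. If $i<\lambda$, the protocol is called on every $vj$ with $j\ne\perp$ and $|X_{vj}|\ge t$.

The *transcript* consists of $C$, the sizes $|Y_v|$ and $|W_v|$, and the counts. The adversary sees the transcript and its own coins. We omit the order of the opened values. Given the counts, this order is uniform and independent of the new lists.

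A *padding rule* is a randomized algorithm with memory. At each call it reads the transcript so far, and either outputs $Y_v$ or aborts. In an *honest execution* the offsets are zero and $W_v$ comes from an independent copy of the rule. We use three properties of a rule.

- It has **rate** $M$ if, in honest executions on every dataset, it never aborts and $\mathbb E\,n_v\le LM$ for all $v\in V$. Here $n_v=0$ if $v$ is not called. Invalid keys are included, because a client can submit shares of any key.
- It is **$(\epsilon,\delta)$-private** if the view of every adversary is $(\epsilon,\delta)$-DP on valid datasets.
- It is **expiring** if every dummy it outputs in layer $i$ has ⊥ in attributes $i+1,\dots,\lambda$.

Let $M^*$ be the infimum of the rates of $(\epsilon,\delta)$-private rules. Let $M^*_\perp$ be the same infimum over expiring rules.

The noise generator of [1, Figure 5] is expiring, and its rate is the quantity called $\bar M$ there. One sentence in [1, Section 4.2] instead speaks of random values for the other attributes. Under that reading, our lower bound on $M^*$ is the one that applies.

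## 3 Subroutines

In [1], the other server's shares of a fresh dummy are zero. A malicious first server carries out either attack below by replacing these zeros. It can follow the shuffling protocol faithfully.

### 3.1 Scrambling

The adversary adds an independent uniform element of $H^\lambda$ to every record of $Y_v$.

For sizes $\mathbf n=(n_v)_{v\in V}$, we describe the effect by a mechanism $\mathsf{Scr}_{\mathbf n}$. It calls every $v\in V$ and inserts there $n_v$ independent dummies whose unopened attributes are uniform. It uses no offsets, adversarial records or threshold. It outputs the count $N_u$ of every bucket $u$ produced.

### 3.2 Splitting

This attack applies to expiring rules. In layer $i$, the adversary modifies each record of $Y_v$ as follows. It adds an independent uniform value to attribute $i$, adds $b-\perp$ to attribute $i+1$, and adds $a-\perp$ to all later attributes. The unopened attributes become
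$$(\text{uniform},\,b,\,a,\dots,a),$$
cut to the available length. We define $\mathsf{Split}_{\mathbf n}$ like $\mathsf{Scr}_{\mathbf n}$, but with dummies of this form.

**Lemma 1.** *Run $\mathsf{Split}_{\mathbf n}$ on $D_c$. From $k$ and the counts of the buckets in $\{a,b\}^{\le\lambda}$, one can compute*
$$(Z_v^++c,\;Z_v^-+k-c)\qquad\text{for every }v\in V_{ab}.$$
*The pairs $(Z_v^+,Z_v^-)$ are independent, and each is distributed as two distinct coordinates of $\mathrm{Mult}(n_v)$.*

The proof is in Appendix A.1.

#### 3.2.1 Example

Let $Z_u$ be the number of fresh dummies that land in bucket $u$. The first two layers reveal
$$\begin{aligned}N_a&=c+Z_a,& N_{aa}&=c+Z_{aa},& N_{ab}&=(N_a-c)+Z_{ab},\\ N_b&=1-c+Z_b,& N_{ba}&=1-c+Z_{ba},& N_{bb}&=(N_b-1+c)+Z_{bb}.\end{aligned}$$
Without the attack, the dummies counted in parentheses would go to $a\!\perp$ and $b\!\perp$ and be discarded. Now the third layer is called on all four buckets, and each call measures $c$ again with new noise.

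### 3.3 Two Reference Experiments

Our bounds reduce to the following experiments. We write $Q$ for their law, and assume that all $n_v\ge1$.

**Repeated experiment.** Let $K=2^\lambda-1$, and number the elements of $V_{ab}$ by $r=1,\dots,K$. Put $T_r=T'_r=n_r+1$. Draw independent histograms $S_r\sim\mathrm{Mult}(T_r)$, and let $A_r=S_r(a)$ and $A'_r=S_r(b)$.

**Path experiment**, for valid keys $y\ne y'$. Let $K=\lambda$. Start with $N_\emptyset=1$ and, going down the tree, draw $(N_{vj})_{j\in H}\sim\mathrm{Mult}(N_v+n_v)$. With $v=y_1\dots y_{r-1}$, put $T_r=N_v+n_v$ and $A_r=N_{vy_r}$. Define $T'_r$ and $A'_r$ from $y'$ in the same way.

In both experiments, $A_r$ is $\mathrm{Bin}(T_r,1/L)$ given the steps before $r$, and likewise for $A'_r$. Define
$$\xi_r=\frac{LA_r}{T_r}-1,\qquad\Lambda=\prod_{r=1}^K(1+\xi_r),$$
and define $\xi'_r$ and $\Lambda'$ similarly. Finally, put
$$\delta_{\mathbf n}=\mathbb E_Q(\Lambda-e^\epsilon\Lambda')_+ .$$

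By (1), $\Lambda$ and $\Lambda'$ are densities with respect to $Q$. In the repeated experiment they belong to independent samples of $\mathrm{Mult}(n_r)+e_a$ and of $\mathrm{Mult}(n_r)+e_b$. In the path experiment they belong to $\mathsf{Scr}_{\mathbf n}$ run on the single report $y$ and on the single report $y'$. So $\delta_{\mathbf n}$ is the least $\delta$ for which the DP inequality holds from the first law to the second.

## 4 Optimal Padding for Layered Histograms

### 4.1 The Optimal Rates

**Theorem 1.** *In the game of Section 2.3, let $L\ge3$, $\lambda\ge1$, $0<\epsilon\le1$ and $0<\delta\le\epsilon/500$. Then*
$$\frac{\lambda\ln(\epsilon/\delta)}{192\,\epsilon^2}\le M^*\le\frac{128\,\lambda\ln(6/\delta)}{\epsilon^2}+1,$$
$$\frac{(2^\lambda-1)\ln(\epsilon/\delta)}{192\,\epsilon^2}\le M^*_\perp\le\frac{128\,(2^\lambda-1)\ln(6/\delta)}{\epsilon^2}+1.$$

For $\delta\le\epsilon^2/500$, the bounds match up to absolute constants.

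**Theorem 2.** *Fix $t$, and fix $L,\epsilon,\delta$ as in Theorem 1. As $\lambda\to\infty$,*
$$M^*\sim2\,(1-1/L)^2\,\sigma^2\,\lambda\qquad\text{and}\qquad M^*_\perp\sim2\,\sigma^2\,2^\lambda .$$

We prove the theorems in Appendices A.4 and A.5. They rest on the next two lemmas.

### 4.2 (Informal) Analysis of the Lower Bounds

An adaptive rule could watch the counts and react to anything unusual by adding more dummies or aborting. The adversary prevents this by turning a large number of known reports into uniform ones. Their fluctuations hide the attack from the honest server, while the adversary can subtract them exactly. The rule is left with no useful feedback.

**Lemma 2.** *Suppose that a rule of rate $M$ is $(\epsilon,\delta)$-private. Then there is a distribution $\nu$ of sizes, with $\mathbb E_\nu n_v\le LM$ for all $v\in V$, such that drawing $\mathbf n\sim\nu$ and publishing $(\mathbf n,\mathsf{Scr}_{\mathbf n}(D))$ is $(\epsilon,\delta)$-DP on valid datasets. If the rule is expiring, the same holds with $\mathsf{Split}_{\mathbf n}$.*

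The proof is in Appendix A.2.

### 4.3 (Informal) Analysis of the Upper Bounds

Two simple rules attain the bounds. Each inserts exactly $n\ge1$ independent dummies per call. In $\mathsf{Unif}(n)$, all unopened attributes are uniform. In $\mathsf{Unif}_\perp(n)$, the current attribute is uniform and the later ones are ⊥.

Under the first rule, offsets do not change the distribution of the dummies. They only relabel the path of the target report. Under the second rule, a difference of one record in a bucket becomes a difference of one record in at most two of its children.

**Lemma 3.** *Let all entries of $\mathbf n$ equal $n$.*

*(a) $\mathsf{Unif}(n)$ is $(\epsilon,\max_{y\ne y'}\delta_{\mathbf n})$-private, with $\delta_{\mathbf n}$ from the path experiment.*

*(b) $\mathsf{Unif}_\perp(n)$ is $(\epsilon,\delta_{\mathbf n})$-private, with $\delta_{\mathbf n}$ from the repeated experiment.*

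The proof is in Appendix A.3.

The rule $\mathsf{Unif}(n)$ also keeps the counts accurate. With two honest servers and no pruning, the noise in a bucket is a sum of independent Bernoulli variables with a known mean of at most $2n/(L-1)$. At the rate of Theorem 1, its standard deviation is $O(\sqrt{\lambda\log(1/\delta)}/\epsilon)$.

### 4.4 Scope

The attacks work in the actual protocol. The upper bounds are statements about the game, which does not model a server that lies about its shares during an opening.

Lemma 2 lets the number of reports grow without bound. The concrete attack of Section 5 needs only one report.

Our lower bounds do not apply to protocols that authenticate their shares. They also exclude rules that abort when clients send too many invalid keys.

## 5 Evaluation on Concrete Parameters

For $\lambda=16$, Anderson et al. propose Laplace noise of scale 31 shifted by 732, aiming at $(1,2^{-40})$-DP [1, Section 4.3.1]. Their neighbors differ by adding or removing a report. For replacement, this target corresponds to $(2,(1+e)2^{-40})$-DP.

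**Theorem 3.** *Consider the rule of [1, Figure 5] with these parameters, any $L\ge3$ and any threshold. A malicious server that knows the other reports can decide whether a given report is $x$ or $x'$ with error below $10^{-9}$ under either hypothesis. The attack keeps $2^{16}-1$ calls alive. In particular, the rule is not $(20,1/2)$-private.*

The proof is in Appendix A.6.

For a sense of scale, $\sigma^2\approx43$ at $(\epsilon,\delta)=(1,2^{-40})$. For $\lambda=16$ and large $L$, the leading terms in Theorem 2 are about 1,400 dummies per bucket for unrestricted rules and 5.7 million for expiring ones. These two figures evaluate asymptotic formulas and are not certified parameters.

## 6 Conclusions

Under additive attacks, marking dummies for removal lets a server make the layered protocol measure one report $2^\lambda-1$ times. In our model, no choice of dummy counts avoids the resulting exponential cost. Filling all unopened attributes of the dummies at random makes the cost linear in $\lambda$. As $\lambda\to\infty$, this is optimal including the constant.

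## A Appendix

### A.1 Decoding the Split Counts

*Proof of Lemma 1.* Let $u$ be a nonempty string over $\{a,b\}$. Write $N_u=I_u+Z_u$, where $Z_u$ counts the dummies inserted at the parent of $u$ and $I_u$ counts all other records in $u$. Then $I_a=c$ and $I_b=k-c$.

Suppose that $|u|<\lambda$. The next attribute equals $a$ for every record counted by $I_u$, and $b$ for every record counted by $Z_u$. Hence
$$I_{ua}=I_u,\qquad I_{ub}=Z_u=N_u-I_u .$$
By induction, $I_u=\rho_u+(-1)^{\#b(u)}c$. Here $\#b(u)$ is the number of letters $b$ in $u$, and $\rho_u$ is a function of $k$ and the counts of the proper prefixes of $u$. So we can compute
$$N_u-\rho_u=Z_u+(-1)^{\#b(u)}c .$$

For $v\in V_{ab}$, the children $va$ and $vb$ have opposite signs. Adding $k$ to the value with the negative sign gives the claimed pair. Finally, $(Z_{va},Z_{vb})$ depends only on the uniform attribute of the $n_v$ dummies inserted at $v$. This gives the stated distribution and independence. □

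### A.2 Removing Adaptivity

*Proof of Lemma 2.* By (1) and Cauchy–Schwarz, the total variation distance between $\mathrm{Mult}(T-1)+e_j$ and $\mathrm{Mult}(T)$ is at most $\sqrt{L/T}$. Let $w$ be a histogram of $m$ records. Replacing these records one at a time gives
$$d_{TV}\big(\mathrm{Mult}(B)+w,\ \mathrm{Mult}(B+m)\big)\le m\sqrt{L/(B+1)}.\tag{3}$$

Fix a valid dataset $D$ of $k$ reports. We let $C\to\infty$ with all other parameters fixed, and compare two processes.

- **Honest** is the honest execution on $C$ independent uniform keys from $H^\lambda$.
- **Attack** runs on $D$ followed by $C-k$ copies of $x$. At the root, the adversary adds an independent uniform offset to each of these copies and remembers it. It draws the lists $W_v$ from its own copy of the rule. It scrambles, or splits, every list $Y_v$. All other offsets are zero.

In both processes, call the uniformly distributed reports the *background*.

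For each $v$, sample in advance an infinite sequence $U_v$ of independent dummies with the law used by $\mathsf{Scr}$, or by $\mathsf{Split}$. The offsets on $Y_v$ are fresh and are used for nothing else. We may therefore assume that they turn $Y_v$ into the first $n_v$ terms of $U_v$. Let $\omega$ consist of $U=(U_v)$ and the coins of both copies of the rule. We run both processes with the same $\omega$. Honest ignores $U$.

*One opening.* No record is modified after the call in which it enters. So $\omega$ and the transcript determine the route of every non-background record that has entered so far. Given $\omega$, conditioning on the transcript thus amounts to conditioning on the background counts so far. The $B$ background records in the current bucket still have independent uniform unopened attributes. The next counts are therefore $\mathrm{Mult}(B)+w$, where $w$ is the histogram of the non-background records in the call.

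Call the state before an opening *good* if no copy of the rule has aborted, the servers have inserted at most $C^{1/4}$ records in total, and $|X_v|\ge C/(2L^\lambda)$. In a good state, $w$ counts at most $k+C^{1/4}$ records and $B=\Omega(C)$. By (3), in either process the next counts are within distance $O(C^{-1/4})$ of $\mathrm{Mult}(|X_v|+|Y_v|+|W_v|)$.

*The whole execution.* There are at most $|V|$ openings. We can hence couple the processes so that, except with probability $o(1)$, their transcripts agree as long as the states are good.

In Honest, no abort occurs and the expected number of inserted records is at most $2LM|V|$. With probability $1-o(1)$, every key occurs at least $C/(2L^\lambda)\ge t$ times in the background. By Markov's inequality, with probability $1-o(1)$ all states are good and all of $V$ is called.

Let $\nu_C$ be the law of $\mathbf n$ in Honest. It does not depend on $D$, and in Honest $\mathbf n$ is independent of $U$. In Attack, the adversary subtracts the background and its own records from all counts. By the coupling, the sizes and the remaining counts are within distance $o(1)$ of $(\mathbf n,\mathsf{Scr}_{\mathbf n}(D))$, or of $(\mathbf n,\mathsf{Split}_{\mathbf n}(D))$, with $\mathbf n\sim\nu_C$.

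*The limit.* Since $\mathbb E_{\nu_C}n_v\le LM$, the laws $\nu_C$ on the countable set $\mathbb N^V$ are tight. A subsequence converges in total variation to some $\nu$, and Fatou's lemma gives $\mathbb E_\nu n_v\le LM$. Neighbors $D,D'$ lead to neighboring valid inputs of Attack, with the same adversary. The DP inequality holds for every $C$ and passes to the limit. □

### A.3 Privacy of the Uniform Rules

Let $D$ and $D'$ differ in one report, the *target*, whose key is $y$ in $D$ and $y'$ in $D'$.

*Proof of Lemma 3(a).* We help the adversary in three ways.

First, we call every bucket in $H^{<\lambda}$, and we extend the reference law $Q$ to this tree.

Second, we reveal the keys and positions of all other reports, and of the adversary's own records. Their positions after a shuffle are uniform and independent of the relative order of the remaining records. The adversary can therefore simulate them. So we may assume that only the target and the honest dummies are present.

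Third, we reveal a *marked* position in each nonempty bucket. It is the position of the target if the target is there, and a uniform position otherwise.

For a call $v$ in layer $i$, let $s_v$ be the sum of the $i$-th coordinates of the offsets applied at the marked positions of all prefixes of $v$, including $v$. An empty bucket contributes zero. The value $s_v$ is determined before the opening at $v$. If the target is in $v$, it shows $y_i+s_v$ under $D$.

Given the view so far, the unopened attributes of all dummies are independent and uniform. This holds by induction. Offsets determined by the view preserve it, and the counts, marks and reordering of layer $i$ are independent of the later attributes.

Write $T=N_v+n$. It follows that, under $D$, the call on $v$ opens $\mathrm{Mult}(T-1)+e_{y_i+s_v}$ if it contains the target, and $\mathrm{Mult}(T)$ otherwise. Given these counts, the new marks are independent and uniform under both datasets. We may thus generate the marks from the adversary's coins. Fix all those coins.

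Define a tree automorphism $\psi$ by $\psi(\emptyset)=\emptyset$ and by letting $\psi(uj)$ be the child $j+s_{\psi(u)}$ of $\psi(u)$. Put $\tilde N_u=N_{\psi(u)}$. The target visits the images under $\psi$ of the prefixes of its key. By (1), the densities of the table $N$ with respect to $Q$ are $\Lambda(\tilde N)$ under $D$ and $\Lambda'(\tilde N)$ under $D'$.

It remains to show that $\tilde N\sim Q$ when $N\sim Q$. The map $N\mapsto\tilde N$ preserves the probability of each table, because the multinomial law is symmetric and every call has the same $n$. The map is also injective. Going through the calls in order, the earlier counts determine $s_v$ and $\psi^{-1}(v)$, and then $\tilde N$ determines the counts opened at $v$. It is therefore a bijection of the finite support of $Q$.

Every event $E$ now satisfies $\Pr_D[E]-e^\epsilon\Pr_{D'}[E]\le\delta_{\mathbf n}$. Averaging over the coins completes the proof. □

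*Proof of Lemma 3(b).* A simulator receives $2^\lambda-1$ independent samples. They are distributed as $\mathrm{Mult}(n)+e_a$ if the dataset is $D$, and as $\mathrm{Mult}(n)+e_b$ if it is $D'$. It suffices to produce the adversary's view from them.

For each pending bucket, the simulator keeps two lists of equal length, one for each dataset. Ignoring opened attributes, the two lists differ in at most one position. The view, together with the lists of the true dataset, will be distributed as in the game. This holds at the root.

At a call in layer $i$, the simulator obtains the offsets and $W_v$ from the adversary and applies them to both lists. After the offsets, the $i$-th attributes of the $n$ fresh dummies are independent and uniform. Their later attributes are fixed by the offsets.

If the two lists agree in attribute $i$, the simulator uses the same dummies and the same permutation for both. At most one child then has differing lists.

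Otherwise, the differing record shows $j$ under $D$ and $j'\ne j$ under $D'$. The simulator takes an unused sample and permutes its coordinates. It obtains a histogram $S$ distributed as $\mathrm{Mult}(n)+e_j$ under $D$, and as $\mathrm{Mult}(n)+e_{j'}$ under $D'$.

If $S(j)=0$ or $S(j')=0$, the sample identifies the dataset. The simulator draws the dummies conditioned on $S$ and finishes the game on that dataset.

If not, it picks a uniformly random fresh dummy, the *pivot*. It gives the other $n-1$ dummies a uniformly random arrangement of values with histogram $S-e_j-e_{j'}$. The pivot gets the value $j'$ in the list for $D$, and $j$ in the list for $D'$.

For $D$, the arrangement of all $n$ values is exchangeable and has histogram $S-e_j$. Under $D$ this histogram is $\mathrm{Mult}(n)$, so the values are independent and uniform, as required. The same argument applies to $D'$.

The simulator now swaps the pivot with the differing record in the list for $D'$. The two lists then show the same value at every position, and it applies one uniform permutation to both. The swap does not change the law of the shuffled list. The lists of children $j$ and $j'$ differ in at most one position each, and those of all other children agree.

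At most $2^{i-1}$ calls in layer $i$ therefore have differing lists. So $2^\lambda-1$ samples suffice. □

### A.4 Bounds for All Parameters

*Proof of Theorem 1.* Let $K=\lambda$ for unrestricted rules, and $K=2^\lambda-1$ for expiring rules.

**Upper bounds.** Put $\beta=2\ln(6/\delta)$, $M=64K\beta/\epsilon^2$ and $n=\lceil LM\rceil$. The uniform rules then have rate at most $M+1$. By Lemma 3, it suffices to prove $\delta_{\mathbf n}\le\delta$ in both reference experiments.

A binomial variable $A$ with mean $m$ satisfies $\mathbb Ee^{z(A-m)}\le e^{mz^2}$ for $|z|\le1$. Since $T_r/L\ge M$, we get
$$\mathbb E[e^{\theta\xi_r}\mid\text{past}]\le e^{\theta^2/M}\qquad\text{for }|\theta|\le M.$$
Let $u\in\mathbb R^K$ be a fixed unit vector, and let $0\le z\le2$. Taking $\theta=Mzu_r/2$ at step $r$ and applying Markov's inequality gives
$$Q[\langle u,\xi\rangle>z]\le e^{-Mz^2/4}.\tag{4}$$

With $u=\pm(1,\dots,1)/\sqrt K$, this shows that $Q[\,|\sum_r\xi_r|>\epsilon/4\,]\le2e^{-\beta}$.

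The unit sphere has a $\tfrac12$-net of at most $5^K$ points, and $\|\xi\|_2\le2\max_u\langle u,\xi\rangle$ over this net. So (4) with $z=\sqrt\epsilon/4$ gives
$$Q\big[\|\xi\|_2^2>\epsilon/4\big]\le5^Ke^{-M\epsilon/64}\le(5e^{-\beta})^K\le5e^{-\beta}.$$

Outside these two events, all $|\xi_r|\le1/2$. Then $|\ln(1+\xi_r)-\xi_r|\le\xi_r^2$, and so $|\ln\Lambda|\le\epsilon/2$. The same holds for $\Lambda'$. Hence $Q[\Lambda>e^\epsilon\Lambda']\le14e^{-\beta}$.

Each $\xi_r$ has conditional mean zero and conditional variance $(L-1)/T_r\le1/M$. Thus $\mathbb E_Q\Lambda^2\le(1+1/M)^K\le2$. By Cauchy–Schwarz,
$$\delta_{\mathbf n}\le\mathbb E_Q[\Lambda;\ \Lambda>e^\epsilon\Lambda']\le\sqrt{28e^{-\beta}}<\delta .$$

**Lower bounds.** Put $k=\lfloor\epsilon^{-1}\ln(\epsilon/(8\delta))\rfloor$. Since $\epsilon\le1$ and $\epsilon/\delta\ge500$,
$$k\epsilon\ge\tfrac12\ln(\epsilon/\delta)\ge3,\qquad e^{k\epsilon}\delta/\epsilon\le1/8 .$$
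It suffices to rule out a private rule of rate $M=kK/(96\epsilon)$. Suppose that one exists, and run the mechanism of Lemma 2 on $D_c$. We define a set $J$ of $K$ calls and a statistic $F$.

- For $\mathsf{Scr}$, let $J$ be the set of proper prefixes of $x$, and let $F=\sum_{r=1}^\lambda N_{x_1\dots x_r}$.
- For $\mathsf{Split}$, let $J=V_{ab}$, and let $F=\sum_{v\in J}(Z_v^++c)$. This is computable by Lemma 1.

In both cases $F=Kc+R$. Given $\mathbf n$, the noise $R$ is a sum of independent non-negative integer variables $R_q$, one for each dummy inserted in $J$. Its law does not depend on $c$. For $\mathsf{Scr}$, $R_q$ is the number of layers for which the dummy follows $x$. For $\mathsf{Split}$, it is Bernoulli with mean $1/L$. Either way $\Pr[R_q\ge j]\le L^{-j}$, and so
$$\mathbb ER_q^2\le\sum_{j\ge1}(2j-1)L^{-j}=\frac{L+1}{(L-1)^2}\le\frac3L .$$

Let $G$ be the event $\sum_{v\in J}n_v\le2KLM$. It has probability at least $1/2$, and on it $\sum_q\mathbb ER_q^2\le6KM$. Let
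$$E=G\cap\{F\le\mathbb E[R\mid\mathbf n]+kK/2\}.$$
On $D_0$, Chebyshev's inequality gives
$$\Pr\nolimits_{D_0}[E]\ge\frac12\Big(1-\frac{24M}{k^2K}\Big)=\frac12\Big(1-\frac1{4k\epsilon}\Big)\ge\frac{11}{24}.$$

On $D_k$, the event requires $R$ to fall $kK/2$ below its conditional mean. For $z\ge0$ we have $e^{-z}\le1-z+z^2/2$. So, given any $\mathbf n$ in $G$, we have $\mathbb Ee^{-\theta(R-\mathbb ER)}\le e^{3KM\theta^2}$ for all $\theta\ge0$. Taking $\theta=k/(12M)$ gives
$$\Pr\nolimits_{D_k}[E]\le\exp\Big(-\frac{k^2K}{48M}\Big)=e^{-2k\epsilon}.$$
Now (2) yields $11/24\le e^{-3}+1/8$, which is false. □

### A.5 The Leading Constants

We use the martingale central limit theorem in the following form [11, Corollary 3.1 and the remarks after it]. Consider an array whose rows are martingale difference sequences. Suppose that the row sums of conditional variances tend in probability to a constant $s$, and that the row sums of fourth moments tend to zero. Then the row sums converge in law to $N(0,s)$.

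For the repeated experiment, put $\mu_{\mathbf n}^2=2L\sum_r1/T_r$. For the path experiment, let $d$ be the first index with $y_d\ne y'_d$. Put $\tau_r=\mathbb E_QT_r$, $\tau'_r=\mathbb E_QT'_r$ and
$$\mu_{\mathbf n}^2=(L-1)\sum_{r>d}\Big(\frac1{\tau_r}+\frac1{\tau'_r}\Big).$$
If $n_1,\dots,n_\lambda$ are the sizes along the path of $y$, then
$$\tau_r=L^{1-r}+\sum_{q\le r}n_qL^{q-r}.\tag{5}$$

**Lemma 4.** *Fix $L$, $\epsilon$ and $\eta>0$. In both experiments, $\delta_{\mathbf n}=g(\mu_{\mathbf n})+o(1)$ as $\lambda\to\infty$. The error is uniform over $y\ne y'$ and over all $\mathbf n$ whose entries are at least $\eta K$.*

*Proof.* The conditional variances of $\xi_r$ and $\xi'_r$ are $(L-1)/T_r$ and $(L-1)/T'_r$. In the repeated experiment, that of $\xi_r-\xi'_r$ is $2L/T_r$. In the path experiment it is $0$ for $r<d$, is $O(1/K)$ for $r=d$, and is $(L-1)(1/T_r+1/T'_r)$ for $r>d$.

In the path experiment, $T_r$ is a constant plus a sum of independent Bernoulli variables, so its variance is at most $\tau_r$. Hence
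$$\mathbb E\,|1/T_r-1/\tau_r|\le\frac{\sqrt{\tau_r}}{\eta K\,\tau_r}\le(\eta K)^{-3/2}.$$
In both experiments, each of the three sums of conditional variances is therefore within $O(K^{-1/2})$, in mean, of a bounded deterministic number.

Take any sequence of instances with $\lambda\to\infty$. Pass to a subsequence along which these three numbers converge, and let $\mu=\lim\mu_{\mathbf n}$. The fourth moments of $\xi_r$ and $\xi'_r$ are $O(K^{-2})$. Applying the central limit theorem to every linear combination shows that $(\sum\xi_r,\sum\xi'_r)$ has a centered Gaussian limit.

The fourth-moment bound also shows that $\max_r|\xi_r|\to0$ in probability, and that $\sum_r(\xi_r^2-\mathbb E[\xi_r^2\mid\text{past}])\to0$ in mean square. Expanding the logarithm to second order, we find that $(\ln\Lambda,\ln\Lambda')$ converges in law to a Gaussian pair $(\Gamma,\Gamma')$ with
$$\mathbb Ee^\Gamma=\mathbb Ee^{\Gamma'}=1,\qquad\mathrm{Var}(\Gamma-\Gamma')=\mu^2 .$$

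The bound $\mathbb E_Q\Lambda^2\le e^{L/\eta}$ gives uniform integrability. Therefore $\delta_{\mathbf n}$ tends to
$$\mathbb E[e^\Gamma;\ \Gamma-\Gamma'>\epsilon]-e^\epsilon\,\mathbb E[e^{\Gamma'};\ \Gamma-\Gamma'>\epsilon].$$
Under the density $e^\Gamma$, the difference $\Gamma-\Gamma'$ is $N(\mu^2/2,\mu^2)$. Under $e^{\Gamma'}$, it is $N(-\mu^2/2,\mu^2)$. So the limit equals $g(\mu)$. Since $g$ is continuous and the sequence was arbitrary, the claim holds uniformly. □

**Lemma 5.** *Let $h(s)=g(s^{-1/2})$, with $\epsilon,\delta$ as in Theorem 1. Then $h'(\sigma^2)<0$, and $h(s)\ge\delta+h'(\sigma^2)(s-\sigma^2)$ for all $s>0$.*

*Proof.* Differentiation gives $g'(\mu)=\varphi(\epsilon/\mu-\mu/2)$. Hence
$$-h'(s)=\tfrac12s^{-3/2}\varphi\Big(\epsilon\sqrt s-\frac1{2\sqrt s}\Big),\qquad\frac{d}{ds}\ln(-h'(s))=\frac{1-12s-4\epsilon^2s^2}{8s^2}.$$
So $h$ decreases from $h(0+)=1$. It is concave up to a point $s_*<1/12$, and convex afterwards.

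The function $g$ decreases in $\epsilon$, so $h(1)\ge\Phi(-1/2)-e\,\Phi(-3/2)>0.12>\delta$. Thus $\sigma^2>1$, and the tangent at $\sigma^2$ lies below $h$ on $[s_*,\infty)$. Its value at zero is at most $\delta+1/(2\sqrt{2\pi})<1$. By concavity, it also lies below $h$ on $(0,s_*]$. □

*Proof of Theorem 2.* For unrestricted rules, put $K=\lambda$ and $\gamma=(1-1/L)^2$. For expiring rules, put $K=2^\lambda-1$ and $\gamma=1$. We show that the optimal rate is $(2\gamma\sigma^2+o(1))K$.

**Upper bounds.** Fix $s_1>\sigma^2$. Let $M=2\gamma s_1K$ and $n=\lceil LM\rceil$. In the repeated experiment, $\mu_{\mathbf n}^2\le2K/M=1/s_1$. In the path experiment, (5) gives $\tau_r,\tau'_r\ge n(1-L^{-r})L/(L-1)$. So for all $y\ne y'$,
$$\mu_{\mathbf n}^2\le\frac{2\gamma(\lambda+O(1))}{M}=\frac1{s_1}+o(1).$$
By Lemma 4, $\delta_{\mathbf n}\le h(s_1)+o(1)$, which is less than $\delta$ for large $\lambda$. Lemma 3 now gives a private rule of rate $M+1$. Let $s_1$ decrease to $\sigma^2$.

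**Lower bounds.** Fix $\eta>0$ and take a private rule of rate $M$. Apply Lemma 2 to the one-report datasets $x$ and $x'$.

Increase every $n_v$ by $\lceil\eta K\rceil$. This is post-processing, since the extra dummies move independently of all other records and their counts simply add. The new sizes satisfy $n_v\ge\eta K$ and $\mathbb En_v\le LM+\eta K+1$.

For $\mathsf{Scr}$, the two output laws given $\mathbf n$ are those of the path experiment with $d=1$. For $\mathsf{Split}$, Lemma 1 with $k=1$ extracts the pairs $(A_r,A'_r)$ of the repeated experiment, with density $\Lambda$ under $x$ and $\Lambda'$ under $x'$. Since $\mathbf n$ is part of the output, privacy implies $\mathbb E\,\delta_{\mathbf n}\le\delta$.

Let $s=1/\mu_{\mathbf n}^2$. Lemma 4 gives $\mathbb Eh(s)\le\delta+o(1)$, and then Lemma 5 gives $\mathbb Es\ge\sigma^2-o(1)$. The error terms do not depend on the rule.

The harmonic mean is at most the arithmetic mean. In the repeated and path experiments respectively, this gives
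$$s\le\frac{\sum_rT_r}{2LK^2},\qquad s\le\frac{\sum_{r>1}(\tau_r+\tau'_r)}{4(L-1)(K-1)^2}.$$
In the first case, $\mathbb ET_r\le LM+\eta K+2$. In the second, (5) gives $\mathbb E\tau_r,\ \mathbb E\tau'_r\le(LM+\eta K+2)L/(L-1)$. In both cases,
$$\sigma^2-o(1)\le\mathbb Es\le\frac{M+\eta K+1}{2\gamma(K-1)}.$$
Let $\lambda\to\infty$, and then let $\eta\to0$. □

### A.6 The Attack on the Proposed Parameters

*Proof of Theorem 3.* Let $K=2^{16}-1$. Let $c=1$ if the report is $x$, and $c=0$ if it is $x'$.

At every call in $V_{ab}$, the adversary applies the splitting offsets. It also inserts $t$ records that show $a$ and $t$ records that show $b$, with ⊥ in their later attributes. All calls in $V_{ab}$ therefore take place. The adversary subtracts its own records and the known reports from the counts.

The rule draws its sizes afresh in every call, independently of the transcript. So, conditioned on these sizes, Lemma 1 applies with $k=1$. The adversary outputs the sign of
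$$\sum_{v\in V_{ab}}\big[(Z_v^++c)-(Z_v^-+1-c)\big]=(2c-1)K+\sum_{v\in V_{ab}}(Z_v^+-Z_v^-).$$
Let $m=\sum_{v\in V_{ab}}n_v$. The last sum consists of $m$ independent centered variables in $\{-1,0,1\}$, each of variance $2/L$. If $m\le750LK$, Bernstein's inequality bounds the error by
$$\exp\Big(-\frac{K^2}{4m/L+2K/3}\Big)\le e^{-65535/3001}<4\cdot10^{-10}.$$

The number $m$ is a sum of $LK$ independent noise values. Each is at most $732.5+X$, where $X$ is a Laplace variable of scale 31 conditioned on $X\ge-732.5$. The conditioning event has probability more than $1-10^{-10}$, so
$$\mathbb Ee^{X/100}\le\frac1{(1-0.31^2)(1-10^{-10})}<1.11 .$$
Hence $\Pr[m>750LK]\le(1.11\,e^{-0.175})^{LK}<10^{-10}$, and the total error is below $10^{-9}$.

Finally, $1-10^{-9}>e^{20}\cdot10^{-9}+1/2$, which rules out $(20,1/2)$-DP. □
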